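# Anytime Control under Process Noise: Sharp Worst-Case Limits for Plants with Growing Lipschitz Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the Lipschitz assumption in robust anytime control can be relaxed. The plants considered have a Lipschitz Lyapunov function of linear growth, with given closed- and open-loop rates. Their local Lipschitz constant may grow as the $\theta$th power of the state and input. The channels and the processor follow a finite Markov chain. Let $d$ be the age of the oldest command that the dual-buffer algorithm of Liu *et al.* can apply. Its noise-free stability condition remains sufficient under noise, for all such plants, exactly when $d\theta<1$. Otherwise, the algorithm makes a scalar plant with Gaussian noise diverge almost surely. We then prove a lower bound for all algorithms: in the worst case, a measurement is of no use for stabilization once it is $\lceil1/\theta\rceil$ slots old. Boundary cases aside, the resulting thresholds are attained when the processor and the actuator link, whenever available, offer capacities above constants that depend only on $\theta$.

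**Index Terms.** Anytime control, control over communications, nonlinear systems, process noise, fundamental limits.

## I. Introduction

A controller that cannot count on its processor or its network can calculate commands in advance and store them. Sequence-based anytime control was introduced for this purpose in [2], and was extended to Markovian processors in [3] and to event-triggered sensing in [4]. Liu, Quevedo, Li and Vucetic [1] placed buffers at both the controller and the actuator, and allowed both wireless links to fade in a correlated manner. They obtained a spectral condition, $\Omega<1$, for the stability of a noise-free nonlinear plant.

Stored commands are based on predictions, which process noise makes inaccurate. For globally Lipschitz plants, [3, Theorem 7.1] and [1, Theorem 3] show that the noise-free conditions nevertheless remain sufficient. Packetized predictive control of uniformly continuous plants was analyzed in [5]. Schemes that keep the inputs used for prediction consistent with those applied were developed in [6], [7]. Outside networked control, small disturbances are known to defeat some nominally stabilizing feedback laws [8], [9], and a critical growth exponent is known in adaptive control [10].

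*Motivation.* Lipschitz and uniform continuity assumptions both exclude quadratic terms. Consider
$$x(t+1)=\alpha x(t)-(\alpha-\rho)u(t)+u(t)\big(x(t)-u(t)\big)+w(t).$$
Without noise, the state is multiplied by $\alpha$ in open loop and by $\rho$ under $u=x$, so the noise-free theory of [1] applies. Now apply a sequence calculated from $x(0)=\xi$. The prediction errors satisfy $e_1=w(0)$ and $e_{i+1}=(\alpha+\rho^i\xi)e_i+w(i)$. The third command thus leaves an error of order $\xi^2w(0)$, which exceeds the state that it was meant to reduce. This raises two questions. How much growth of the Lipschitz constant does [1, Theorem 3] tolerate? Beyond that point, can another algorithm do better?

*Novelty and contributions.* We answer both questions for plants with a Lipschitz Lyapunov function of linear growth whose local Lipschitz constant grows with exponent $\theta$ (Assumption 1).

1. If the oldest command applied by the algorithm of [1] has age $d$ and $d\theta<1$, then $\Omega<1$ gives a bounded mean state. The noise and the initial state need only finite first moments (Theorem 1).
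2. If $d\theta\ge1$, that algorithm makes a scalar plant of the class **diverge almost surely** under Gaussian noise, however small $\Omega$ is (Theorem 2).
3. For $\theta>0$, we prove a **lower bound for all algorithms**, including those with unlimited memory that know the plant and the future channel states. In the worst case, every slot in which the actuator has no information younger than $\lceil1/\theta\rceil$ slots counts as an open-loop slot (Theorem 3).
4. A dual-buffer algorithm that plans for each possible delivery time **attains this bound**, apart from boundary cases, if available slots have enough capacity (Theorem 4).

The worst-case stability limit is therefore a staircase in $\theta$. For $\theta\ge1$, buffering does not improve it at all. To our knowledge, no earlier work identifies such a limit on the prediction horizon.

Section II gives the model. Section III treats the algorithm of [1], and Section IV treats arbitrary algorithms. Section V concludes.

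*Notation:* $|\cdot|$ is the Euclidean norm and $\lambda_{\max}(\cdot)$ is the spectral radius. Class-$\mathcal K_\infty$ functions are continuous, strictly increasing, unbounded and zero at zero. The positive constants $c$ and $C$ may change from line to line. We use Lévy's zero-one law [12]: if $\mathcal F_t$ is a filtration and $E\in\mathcal F_\infty$, then $\mathsf{Prob}[E\mid\mathcal F_t]\to1_E$ almost surely (a.s.).

## II. Anytime Control of a Noisy Plant over Dual Channels

We consider the plant
$$x(t+1)=f(x(t),u(t),w(t)),\qquad t\ge0,\tag{1}$$
with finite-dimensional state and input, and i.i.d. noise $w(t)$. Throughout, $0<\rho<1<\alpha$ and $\theta\ge0$.

**Definition 1.** For $p>0$, the closed loop is *$p$-stable* if $\sup_t\mathsf E|x(t)|^p<\infty$. It is *stochastically stable* [1, Definition 2] if $\limsup_T\frac1T\sum_{t\le T}\mathsf E[\psi(|x(t)|)]<\infty$ for some $\psi\in\mathcal K_\infty$.

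Any $p$-stable loop is stochastically stable. By Fatou's lemma, a loop with $|x(t)|\to\infty$ a.s. is not.

**Assumption 1.** There are a measurable policy $\kappa$, a function $V$ with $V(0)=0$, and a constant $L\ge1$ such that, for all arguments,
$$V(x)\ge|x|/L,\quad |V(x)-V(z)|\le L|x-z|,\quad|\kappa(x)|\le L(1+|x|),\tag{2}$$
$$V(f(x,\kappa(x),0))\le\rho V(x),\qquad V(f(x,0,0))\le\alpha V(x),\tag{3}$$
$$|f(x,u,w)-f(z,v,0)|\le L(1+|x|+|z|+|u|+|v|)^\theta\big(|x-z|+|u-v|\big)+L|w|.\tag{4}$$

We write $\mathcal P_\theta$ for the class of such plants, with $\alpha$ and $\rho$ fixed. The case $\theta=0$ corresponds to [1, Assumptions 1, 2 and 5], except that the lower bound on $V$ is linear and $\kappa$ need not be continuous.

All our negative results use scalar plants
$$x(t+1)=g(x(t),u(t))+w(t),\quad w(t)\sim\mathcal N(0,\sigma^2),\quad V(x)=|x|,\quad\kappa(x)=x,\tag{5}$$
with $g\ge0$ and any initial state. These satisfy every inequality in [1, Assumption 5] except the one that (4) replaces.

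### A. Channels and Processor

Each slot consists of sensor-controller (S-C) transmission, computation, controller-actuator (C-A) transmission and actuation, in this order. The indicators $\gamma'(t)$ and $\gamma(t)$ equal one if the S-C and C-A transmissions, respectively, succeed. A C-A packet holds at most $B(t)$ commands. The processor can perform $N(t)$ prediction steps, each consisting of one evaluation of $\kappa$ and one of $f$. As in [1], the controller learns the outcome of each C-A transmission.

**Assumption 2.** The variables $\gamma'(t),N(t),B(t),\gamma(t)$ are functions of a finite irreducible Markov chain $Y(t)$. The chain, the noise and $x(0)$ are mutually independent.

This assumption is in force throughout. It covers the correlated channels of [1], once the dropout indicators are included in the state. We call $\{Y(t)\}$ the *resource path*.

### B. Consistent Algorithms and the Dual-Buffer Algorithm

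Let $\hat x(t|s)$ be the noise-free prediction from $x(s)$ under the inputs actually applied:
$$\hat x(s|s)=x(s),\qquad\hat x(k+1|s)=f(\hat x(k|s),u(k),0).$$
The next definition adapts prediction consistency [6].

**Definition 2.** An algorithm is *consistent with depth at most $d$* if the resource path determines ages $J(t)\in\{0,\dots,d\}\cup\{\infty\}$ such that:

1. $u(t)=0$ if $J(t)=\infty$, and $u(t)=\kappa(\hat x(t|t-J(t)))$ otherwise;
2. $t-J(t)$ is nondecreasing over the slots with $J(t)<\infty$;
3. the indicator of $\{J(t)=\infty\}$ is a function of the state of a finite Markov chain.

By induction, if $J(t)<\infty$, then $u(0),\dots,u(t)$ are functions of the resource path and of $x(0),\dots,x(t-J(t))$.

The *dual-buffer algorithm* (DBA) of [1] starts with empty buffers and works as follows. When $\gamma'(s)N(s)>0$, the controller calculates $N(s)$ commands by iterating $\kappa$ and $f(\cdot,\cdot,0)$ from $x(s)$.

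- If $\gamma(s)=1$, the leading commands replace the content of the actuator's buffer, as far as the packet and buffer sizes allow. The others wait at the controller and are forwarded in later slots that have no new calculation.
- If $\gamma(s)=0$, the controller's buffer is cleared and the actuator continues its old sequence.

The actuator applies one command per slot. If it has none, it applies zero and the waiting commands are discarded.

A command is thus applied only after all its predecessors in the same sequence, and the DBA is consistent. Since a delivered calculation resets both buffers, the event $\{J(s+j)=j\}$ depends only on $Y(s),\dots,Y(s+j)$. The *depth* $d$ of the DBA is the largest $j$ for which this event has positive probability. It is at most $\max N(t)-1$.

## III. Robustness of the Dual-Buffer Algorithm

### A. Properties of the Multiplier Process

For a consistent algorithm, let $\mu(t)=\alpha$ if $J(t)=\infty$, and $\mu(t)=\rho$ otherwise. Without noise, $V(x(t+1))\le\mu(t)V(x(t))$.

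Let $\mathbf P$ be the transition matrix of a finite chain that determines $\mu(t)$, restricted to the states that occur with positive probability. Define
$$\Gamma_p\triangleq\lambda_{\max}(\mathbf M_p),\qquad\mathbf M_p\triangleq\operatorname{diag}\{\mu^p\}\,\mathbf P.\tag{6}$$
The following facts are standard.

**Lemma 1.**

(a) $\mathsf E\prod_{t<T}\mu(t)^p\ge c\,\Gamma_p^T$ for all $T$, and $\Gamma_p$ is the exponential growth rate of the left side.

(b) If $\Gamma_p<1$, there are $\epsilon,\nu\in(0,1)$ such that $\mathsf E\prod_{k=s}^{t-1}(\mu(k)+\epsilon)^p\le C\nu^{t-s}$ for all $s\le t$.

(c) If $\frac1T\mathsf E\sum_{t<T}\log\mu(t)$ has a negative limit from every state, then $\Gamma_p<1$ for all small $p>0$.

*Proof.* Started from state $i$, the expectation in (a) equals $[\mathbf M_p^T\mathbf 1]_i$. Each state is reached at some fixed time with positive probability, and $\rho\le\mu\le\alpha$. Hence the expectation lies between $c\|\mathbf M_p^T\|_\infty$ and $\|\mathbf M_p^T\|_\infty$. Gelfand's formula and continuity of the spectral radius give (a) and (b).

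For (c), choose $T$ such that the expected sum is negative from every state. Every entry of $\mathbf M_p^T\mathbf 1$ then equals one at $p=0$ and has a negative derivative there. ∎

We next recall $\Omega$. In the setting of [1], the buffer lengths and resource states form an irreducible chain. Partition its matrix $\mathbf P$ so that block $0$ contains the states in which the actuator's buffer is empty. Put
$$\mathbf D(1)=\mathbf P_{00},\qquad\mathbf D(l)=\mathbf P_{01}\mathbf P_{11}^{l-2}\mathbf P_{10}\quad(l\ge2).$$
Let $[\tilde v_{ij}]=\sum_l\mathbf D(l)$, with stationary distribution $\pi$, and define $r_{ij}$ by $r_{ij}\tilde v_{ij}=\sum_l\rho^l[\mathbf D(l)]_{ij}$. Then $\Omega=(\alpha/\rho)\lambda_{\max}(\mathbf U)$, where $\mathbf U$ acts on arrays $\xi$ by
$$[\mathbf U\xi]_{ij}=r_{ij}\sum_k\frac{\pi_k\tilde v_{ki}}{\pi_i}\,\xi_{ki}.$$

**Lemma 2.** For the DBA in the setting of [1], $\Omega<1$ if and only if $\Gamma_1<1$.

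*Proof.* Write $\mathbf U=\mathbf U_1\mathbf U_2$, where $[\mathbf U_2\xi]_i=\sum_k\pi_k\tilde v_{ki}\xi_{ki}/\pi_i$ and $[\mathbf U_1y]_{ij}=r_{ij}y_i$. The $(j,i)$ entry of $\mathbf U_2\mathbf U_1$ is $\pi_ir_{ij}\tilde v_{ij}/\pi_j$. Therefore $\Omega=\lambda_{\max}(\mathbf G)$, where $\mathbf G=\sum_l\alpha\rho^{l-1}\mathbf D(l)$.

Splitting paths at their visits to block $0$ shows that the $(0,0)$ block of $\sum_{t\ge0}\mathbf M_1^t$ equals $\sum_{n\ge0}\mathbf G^n$. Since $\mathbf M_1$ is irreducible, the first is finite exactly when $\Gamma_1<1$. The second is finite exactly when $\Omega<1$. ∎

### B. Analysis of the Stability Condition

Suppose that the state has size $R$. Each prediction step can amplify an error by about $R^\theta$, so a command of age $j$ leaves an error of order $R^{j\theta}$. The next lemma shows that this is harmless when $j\theta<1$, even for heavy-tailed noise.

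**Lemma 3.** Let a plant in $\mathcal P_\theta$ be controlled by a consistent algorithm of depth at most $d$, where $d\theta<1$. Let $p>0$ and $q=\max\{p,1\}$, and suppose that $x(0)$ and $w(t)$ have finite $q$th moments. If $\Gamma_p<1$, the loop is $p$-stable.

*Proof.* See Appendix A. ∎

Lemmas 2 and 3 give the following extension of [1, Theorem 3].

**Theorem 1.** Consider the DBA in the setting of [1], with depth $d$ and a plant in $\mathcal P_\theta$. Suppose that $\mathsf E|x(0)|$ and $\mathsf E|w(t)|$ are finite. If $d\theta<1$ and $\Omega<1$, the loop is $1$-stable.

### C. Sharpness of the Growth Condition

For $K\ge1$, consider (5) with
$$g(x,u)=\rho|x|+|x-u|\Big(\alpha-\rho+K|u|(1+|x|+|u|)^{\theta-1}\Big).\tag{7}$$
Here $g(x,x)=\rho|x|$, $g(x,0)=\alpha|x|$ and $g(x,u)\ge\rho|x|$. The function $g$ is locally Lipschitz, with partial derivatives of order $(1+|x|+|u|)^\theta$. The plant therefore belongs to $\mathcal P_\theta$.

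**Theorem 2.** Let the DBA have depth $d$ and control the plant (5), (7), with any $\sigma>0$.

(a) If $d\theta>1$ and $K=1$, then $t^{-1}\log|x(t)|\to\infty$ a.s.

(b) If $d\theta=1$ and $K$ is large enough, depending on $\sigma$ and the other parameters, then $\liminf_t t^{-1}\log|x(t)|\ge1$ a.s.

*Proof.* See Appendix B. ∎

**Remark 1.** Theorem 2 places no condition on $\Omega$. When $\Omega<1$, the same loop is stable without noise by [1, Theorem 2]. Thus the conclusion of [1, Theorem 3] holds throughout $\mathcal P_\theta$ if and only if $d\theta<1$. If dropouts are rare enough, Lemma 3 with $d=0$ shows that removing the buffers stabilizes the noisy plant. The divergence is then caused by the stored commands.

## IV. Limits for Arbitrary Algorithms

From now on, let $\theta>0$ and
$$h\triangleq\lceil1/\theta\rceil,\qquad\text{so that}\quad(h-1)\theta<1\le h\theta.$$
The failure in Theorem 2 can be avoided by truncating all sequences to $h$ commands. We now show that, in the worst case, no method makes use of older information.

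A measurement must be received, processed and delivered before it can affect the input. Let $A(t)=t-s$, where $s$ is the latest slot for which there are $s\le r\le r'\le t$ with
$$\gamma'(s)=1,\qquad N(r)>0,\qquad B(r')\gamma(r')>0.$$
Put $A(t)=\infty$ if there is no such slot. Note that $t-A(t)$ is nondecreasing.

**Definition 3.** An algorithm is *admissible* if $u(t)$ is a measurable function of the entire resource path, an independent random seed, and the states $x(k)$ with $k\le t-A(t)$.

Such an algorithm may depend on the plant. Its memory is unlimited, as are its computation and packet size in available slots. It need not use $\kappa$, and it need not apply zero when its information is old.

In this section, let
$$\mu(t)=\begin{cases}\rho,&A(t)<h,\\ \alpha,&A(t)\ge h,\end{cases}\qquad S(s,t)=\sum_{k=s}^{t-1}\log\mu(k).$$
The age $A(t)=a_3(t)$ can be computed recursively from $a_i(-1)=\infty$:
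$$\begin{aligned}
a_1(t)&=0&&\text{if }\gamma'(t)=1,\\
a_2(t)&=a_1(t)&&\text{if }N(t)>0,\\
a_3(t)&=a_2(t)&&\text{if }B(t)\gamma(t)>0,
\end{aligned}$$
and $a_i(t)=a_i(t-1)+1$ when the respective condition fails. With these ages truncated at $h$, the process $(Y,a_1,a_2,a_3)$ is a finite Markov chain. We denote its spectral radius (6) by $\Gamma_p(h)$.

For $t\ge h$, the event $\{A(t)\ge h\}$ depends only on the last $h$ states of $Y$. Let $\varpi_h$ be its stationary probability. By the ergodic theorem, a.s. and from every initial state,
$$\frac{S(0,t)}{t}\to m(h)\triangleq\varpi_h\log\alpha+(1-\varpi_h)\log\rho.$$

### A. A Plant That Cannot Be Predicted for $h$ Slots

Let $\operatorname{tri}(z)$ be the distance from $z$ to the nearest integer. For $K\ge1$ and $0<b\le\rho/4$, put $\Theta=\alpha(2+\theta+K)$ and $M=2\Theta/(b\theta)$. Consider (5) with
$$g(x,u)=\rho|x|+(\alpha-\rho)\min\{|x|,\,K|x|^\theta|x-u|\}-b|x|\operatorname{tri}(M|x|^\theta).\tag{8}$$
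We say that $u$ *hits* $x$ if $K|x|^\theta|x-u|<|x|$. Then $g(x,x)\le\rho|x|$, and
$$(\rho-b)|x|\le g(x,u)\le\alpha|x|,\qquad g(x,u)\ge(\alpha-b)|x|\ \text{ unless $u$ hits $x$}.\tag{9}$$

The second term of (8) makes an accurate input necessary. The third amplifies uncertainty under every input, like a piecewise expanding map [11].

Where the minimum is attained by its second argument, its $x$-derivative has modulus at most $\theta+K|x|^\theta$. Its $u$-derivative has modulus at most $K|x|^\theta$. Hence both partial derivatives of the continuous function $g$ are $O(1+|x|^\theta)$, and the plant belongs to $\mathcal P_\theta$.

For every $u$ and almost every $x\ge1$, the same estimate gives
$$\big|\partial_xg+2\Theta x^\theta\operatorname{tri}'(Mx^\theta)\big|\le\Theta x^\theta .$$
Consequently,
$$x^\theta\le|\partial_xg(x,u)|\le3\Theta x^\theta,\tag{10}$$
and $g(\cdot,u)$ is monotone between consecutive *corners*, which are the points with $2Mx^\theta\in\mathbb Z$.

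**Lemma 4.** For every $\delta>0$ and $b\in(0,\rho/4]$, there are $K$ and $R_0$ with the following property. Let $|x_0|\ge R_0$, let $v_0,\dots,v_h$ be any fixed inputs, and let $x_{i+1}=g(x_i,v_i)+w_i$ with independent $w_i\sim\mathcal N(0,\sigma^2)$. Then $v_h$ hits $x_h$ with probability at most $\delta$. If $h\theta>1$, one can take $K=1$.

*Proof.* Choose $W$ such that $\mathsf{Prob}[\max_{i<h}|w_i|>W]\le\delta/2$, and put $R=|x_0|$. For large $R$ and $|w_i|\le W$, (9) places $x_1,\dots,x_h$ in
$$I=[(\rho/2)^hR,\ (2\alpha)^hR]\subset[1,\infty).$$
Fix $w_1,\dots,w_{h-1}\in[-W,W]$, and regard each $x_i$ as a function of $w_0\in[-W,W]$. The function $x_1$ has slope one.

By (10), for $1\le i\le h-1$, the range of $x_i$ is an interval of length at most $C'R^{(i-1)\theta}$. The corners in $I$ are at least $R^{1-\theta}/C'$ apart. Here $C'$ may depend on $K$, $b$ and $W$, but not on $R$ or the inputs. Since
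$$(i-1)\theta\le(h-2)\theta<1-\theta,$$
each of these ranges contains at most one corner when $R$ is large.

Each composition therefore at most doubles the number of monotone pieces. So $x_h$ has at most $2^{h-1}$ such pieces, and by (10) its slope has modulus at least $cR^{(h-1)\theta}$. A hit requires
$$|x_h-v_h|<x_h^{1-\theta}/K\le CR^{1-\theta}/K.$$
The set of $w_0$ that produce a hit thus has length at most $CR^{1-h\theta}/K$. These constants $c$ and $C$ depend only on $\alpha$, $\rho$ and $\theta$.

The density of $w_0$ is at most $1/\sigma$, and $h\theta\ge1$. Choosing first $K$ and then $R_0$ makes $CR^{1-h\theta}/(K\sigma)\le\delta/2$ for $R\ge R_0$. If $h\theta>1$, a large $R_0$ is enough. ∎

### B. Analysis of the Lower Bound

**Lemma 5.** For every $\zeta>0$, there are parameters $b,K$ in (8) and a number $\delta_1>0$ such that the following holds for every admissible algorithm. Fix the resource path and the seed. Let $1\le t_0\le T\le\infty$, and suppose that
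$$S(t_0,t)\ge2\zeta(t-t_0)\quad\text{for all integers }t\in[t_0,T].\tag{11}$$
Then, conditionally on $x(0),w(0),\dots,w(t_0-2)$, with probability at least $\delta_1$,
$$\log|x(t)|\ge S(t_0,t)-\zeta(t-t_0)\quad\text{for all integers }t\in[t_0,T].$$

*Proof.* Choose $b\le\rho/4$ with $1-2b/\rho\ge e^{-\zeta/2}$. Put $\eta=\zeta/(2\log(\alpha/\rho))$, and choose $\delta\in(0,1)$ with
$$\sum_{n\ge1}(2\delta^{\eta/h})^n\le1/4 .$$
Take $K$ and $R_0$ from Lemma 4. Let $\mathcal G_t$ be generated by $x(0),w(0),\dots,w(t-1)$.

Call a slot $t\ge t_0+h$ *lucky* if $A(t)\ge h$, $|x(t-h)|\ge R_0$, and $u(t)$ hits $x(t)$. This event belongs to $\mathcal G_t$. If $A(t)\ge h$, all inputs up to $u(t)$ are $\mathcal G_{t-h}$-measurable. Lemma 4 therefore gives
$$\mathsf{Prob}[t\text{ is lucky}\mid\mathcal G_{t-h}]\le\delta.$$

Any set of $r$ slots contains at least $r/h$ slots that are pairwise at least $h$ apart. Given $\mathcal G_{t_0}$, all $r$ slots are thus lucky with probability at most $\delta^{r/h}$. Take a union bound over $n$ and over the subsets of the first $n$ slots from $t_0$. With probability at least $3/4$, for every $n$, at most $\eta n$ of these $n$ slots are lucky.

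For a large constant $D$, we also have $|w(t_0+n)|\le D+n$ for all $n\ge0$ with probability at least $3/4$. Suppose that both events occur and that $|x(t_0)|\ge R_1$. We claim that, for $t_0+n\le T$,
$$\log|x(t_0+n)|\ge\log R_1-h\log(\alpha/\rho)+S(t_0,t_0+n)-\zeta n.\tag{12}$$
Choose $R_1\ge(\alpha/\rho)^h$ so large that (11) and (12) imply
$$|x(t_0+n)|\ge\max\{R_0,\ (D+n)/b\}.$$
This choice does not depend on $t_0$, $T$, the resource path or the algorithm.

Inequality (12) holds for $n=0$. Assume it up to $n$. By (9), each slot $t\in[t_0,t_0+n]$ multiplies $|x|$ by at least $\rho-2b\ge\rho e^{-\zeta/2}$. The factor is at least $\mu(t)e^{-\zeta/2}$ unless the slot is lucky or is among the first $h$. There are at most $h+\eta(n+1)$ such exceptions, and each loses at most $\log(\alpha/\rho)$ in the logarithm. This proves (12) for $n+1$.

Finally, $g\ge0$ gives $x(t_0)\ge w(t_0-1)$. We may take $\delta_1=\frac12\mathsf{Prob}[w(0)\ge R_1]$. ∎

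**Theorem 3.** Let $\theta>0$, $h=\lceil1/\theta\rceil$ and $\sigma>0$.

(a) If $\Gamma_p(h)>1$, there is a scalar plant (5) in $\mathcal P_\theta$ for which $\mathsf E|x(t)|^p$ grows at least exponentially under every admissible algorithm.

(b) If $m(h)>0$, there is a scalar plant (5) in $\mathcal P_\theta$ for which $|x(t)|\to\infty$ a.s. under every admissible algorithm. No such algorithm is stochastically stabilizing.

If $1/\theta$ is not an integer, the plants can be chosen independently of $\sigma$.

*Proof.* (a) Choose $\zeta>0$ with $e^{-2p\zeta}\Gamma_p(h)>1$, and take the plant of Lemma 5. Given $T\ge1$ and the resource path, let $t_0$ minimize $S(1,t)-2\zeta t$ over $1\le t\le T$. Then (11) holds, and $S(1,t_0)\le2\zeta(t_0-1)$. It follows that
$$S(t_0,T)-\zeta(T-t_0)\ge S(1,T)-2\zeta T.$$
Lemmas 5 and 1(a) now give
$$\mathsf E|x(T)|^p\ge\delta_1e^{-2p\zeta T}\,\mathsf E\,e^{pS(1,T)}\ge c\big(e^{-2p\zeta}\Gamma_p(h)\big)^T.$$

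(b) Choose $0<2\zeta<m(h)$. For almost every resource path, $S(1,t)-2\zeta t\to\infty$, so (11) holds with $T=\infty$ for infinitely many $t_0$. Fix such a path and the seed. For each of these $t_0$, Lemma 5 gives
$$\mathsf{Prob}[\,|x(t)|\to\infty\mid\mathcal G_{t_0-1}]\ge\delta_1.$$
By Lévy's zero-one law, divergence has probability one.

For the last statement, note that $b$ does not depend on $\sigma$, and that $K=1$ is allowed when $h\theta>1$. ∎

### C. A Matching Algorithm

In general the DBA does not attain Theorem 3, because it starts a sequence only when sensing, computation and delivery succeed in the same slot. A calculation can be kept for later delivery, but the right commands then depend on the delivery time. The following *branching algorithm* prepares for every delivery time.

The **controller** stores its latest measurement, the last $h$ inputs, and a copy of the actuator's buffer. It operates as follows.

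1. In a slot $r$ with $N(r)>0$, let $x(s)$ be the latest measurement. If $s>r-h$, the controller replaces its stored branches by one new branch for each $r'\in\{r,\dots,s+h-1\}$.
2. Branch $r'$ predicts from $x(s)$, using the past inputs up to slot $r-1$ and the actuator's present buffer, padded with zeros, in slots $r,\dots,r'-1$. It then iterates $\kappa$ and $f$ to obtain commands for slots $r',\dots,s+h-1$.
3. In slot $r'$, the controller sends branch $r'$ if it exists and $B(r')>0$. After a successful transmission it discards all branches.

The **actuator** overwrites its buffer with each received branch. It applies one command per slot, and applies zero when the buffer is empty.

The branches contain at most $h(h+1)/2$ commands in total. They share a prediction of at most $h-1$ steps and need at most $h(h-1)/2$ further evaluations of $f$. Hence $h(h+1)/2$ prediction steps suffice, and a packet holds at most $h$ commands.

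**Theorem 4.** Let $\theta>0$ and $h=\lceil1/\theta\rceil$. Suppose that
$$N(t)>0\Rightarrow N(t)\ge h(h+1)/2,\qquad B(t)>0\Rightarrow B(t)\ge h,\tag{13}$$
and that the nodes can store the data described above. For every plant in $\mathcal P_\theta$, the branching algorithm has the following properties.

(a) If $\Gamma_p(h)<1$, and $x(0)$ and $w(t)$ have finite moments of order $\max\{p,1\}$, the loop is $p$-stable.

(b) If $m(h)<0$, and $x(0)$ and $w(t)$ have finite first moments, the loop is stochastically stable.

*Proof.* We show by induction that, before actuation in slot $t$, the actuator's buffer is empty if $A(t)\ge h$. Otherwise it holds the consistently predicted commands from $x(s)$ for slots $t,\dots,s+h-1$, where $s=t-A(t)$.

If $B(t)\gamma(t)=0$, then $t-A(t)$ is unchanged and the buffer merely shifts. If $B(t)\gamma(t)>0$, then $x(s)$ is the measurement that was held in the last slot $r\le t$ with $N(r)>0$. There are three cases.

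- If $s\le t-h$, or no such measurement exists, all commands and branches have expired.
- If $s>t-h$ and a branch calculated in slot $r$ has already been delivered, the buffer has the required content.
- If $s>t-h$ and none has been delivered, the actuator has run its old buffer during slots $r,\dots,t-1$. This is what branch $t$ assumed, and that branch is now delivered.

The algorithm is therefore consistent, with $J(t)=A(t)$ if $A(t)<h$ and $J(t)=\infty$ otherwise. Its depth is at most $h-1$, and $(h-1)\theta<1$. Lemma 3 proves (a), and Lemma 1(c) reduces (b) to (a). ∎

**Remark 2.** Under (13), Theorems 3 and 4 identify $\Gamma_p(h)=1$ as the worst-case threshold for $p$-stability, and $m(h)=0$ as that for stochastic stability. We do not decide the equality cases. Without (13), Theorem 3 remains valid, but we do not claim that it is tight.

**Remark 3.** For $\theta\ge1$, we have $h=1$ and (13) always holds. The branching algorithm then applies $\kappa(x(t))$ when all three resources are available, and zero otherwise. This unbuffered rule attains the worst-case thresholds.

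### D. Numerical Example for the Stability Limits

Let the S-C link be perfect, let $N(t)=B(t)=\bar N$, and let both buffers have length $\bar N$. Let the C-A link drop packets independently with probability $\bar\gamma\in(0,1)$. Then $A(t)$ is the time since the last delivery. The DBA with $\bar N=h$ already produces the ages in the proof of Theorem 4, so no branches are needed.

A cycle between deliveries has length $l$ with probability $(1-\bar\gamma)\bar\gamma^{l-1}$. Its multiplier is $\rho^{\min\{l,h\}}\alpha^{\max\{l-h,0\}}$. Splitting paths as in Lemma 2 shows that $\Gamma_1(h)<1$ exactly when the mean of this multiplier is below one, that is, when
$$\alpha<\frac{1-\rho+\rho c_h}{(1-\rho)\bar\gamma+c_h},\qquad c_h=(1-\bar\gamma)(\bar\gamma\rho)^h.\tag{14}$$
Also $\varpi_h=\bar\gamma^h$, so $m(h)<0$ exactly when $\alpha<\rho^{\,1-\bar\gamma^{-h}}$. For $\rho=0.8$ and $\bar\gamma=0.2$, the critical values of $\alpha$ over all admissible algorithms are as follows.

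| Growth exponent | $h$ | $1$-stability | Stochastic stability |
|---|---|---|---|
| $\theta\ge1$ | 1 | 1.80 | 2.44 |
| $1/2\le\theta<1$ | 2 | 3.58 | 212 |
| $1/3\le\theta<1/2$ | 3 | 4.68 | $1.04\times10^{12}$ |
| $\theta\to0$ | $\to\infty$ | $\to5$ | $\to\infty$ |

Take $\theta=1/2$ and $\alpha=3$. With $\bar N=2$, the DBA stabilizes every plant in the class. With $\bar N=4$, the condition $\Omega<1$ still holds, but the DBA makes the plant (7) diverge a.s.

Next take $\theta=1/2$, $\rho=0.99$, $\alpha=2$, $\bar\gamma=0.2$ and $\bar N=4$. With $\bar N$ in place of $h$, the right side of (14) is $3.47$, so $\Omega<1$. However, $m(2)\approx0.018>0$. Thus there is a plant that the DBA stabilizes without noise, and that diverges a.s. with noise under every admissible algorithm.

## V. Conclusions

Within the class $\mathcal P_\theta$, the robustness theorem of [1] extends exactly to the range $d\theta<1$. More generally, process noise limits the worst-case useful life of a measurement to $\lceil1/\theta\rceil$ slots, whatever the algorithm. The resulting thresholds can be computed from a finite Markov chain, and are attained under the capacity condition (13). The equality cases remain open, as does the exact limit when (13) fails.

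## Appendix

### A. Proof of Lemma 3

Fix the resource path, and let $\|\cdot\|$ be the $L^q$ norm over $x(0)$ and the noise. Put $\vartheta=d\theta<1$. The constants below depend neither on time nor on the resource path.

*Step 1: prediction errors.* Let $J(t)<\infty$ and $s=t-J(t)$. For $s\le k\le t+1$, write $z_k=\hat x(k|s)$ and $e_k=|x(k)-z_k|$. Define
$$R=1+\max_{s\le k\le t}\big(|z_k|+|u(k)|\big),\qquad\bar w=\sum_{k=s}^t|w(k)|.$$
By consistency, $R$ is a function of $x(0),\dots,x(s)$, so it is independent of $\bar w$. We have $e_s=0$ and, by (4), $e_{s+1}\le L|w(s)|$.

If $t>s$, then $d\ge1$ and hence $\theta<1$. We claim that in this case
$$e_{k+1}\le CR^\theta e_k+L|w(k)|,\qquad s<k\le t.\tag{15}$$
If $e_k\le R$, then $1+|x(k)|+|z_k|+2|u(k)|\le3R$, and (15) follows from (4).

If $e_k>R$, then $|x(k)|\le2e_k$. By (2) and (3), $|f(x,0,0)|\le\alpha L^2|x|$. Comparing the input $u(k)$ with zero in (4) gives
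$$|x(k+1)|\le2\alpha L^2e_k+L(5e_k)^\theta R+L|w(k)|,\qquad|z_{k+1}|\le\alpha L^2R+L(2R)^\theta R.$$
Since $R^{1+\theta}\le e_k^\theta R\le R^\theta e_k$, adding these bounds proves (15). Iterating (15) at most $d$ times yields
$$e_k\le CR^\vartheta\bar w,\qquad s\le k\le t+1.\tag{16}$$

*Step 2: a bound in terms of the true trajectory.* Let
$$X=1+\sum_{k=s}^t|x(k)|+\sum_{k=s}^{t-1}|u(k)|.$$
We have $|z_k|\le|x(k)|+e_k$ and $|u(t)|\le L(1+|x(t)|+e_t)$. Hence (16) gives $R\le CX+CR^\vartheta\bar w$.

Choose a constant $W$ with $\mathsf{Prob}[\bar w\le W]\ge1/2$. On this event $R\le CX$, because $\vartheta<1$ and $X\ge1$. The event is independent of $R$, so
$$\|R\|\le2^{1/q}\|R\,1_{\{\bar w\le W\}}\|\le C\|X\|.$$
Independence and Jensen's inequality, applied to (16), now give
$$\|e_t\|+\|e_{t+1}\|\le C\|X\|^\vartheta.\tag{17}$$

*Step 3: comparison with a linear recursion.* Take $\epsilon$ from Lemma 1(b). For a constant $y_*\ge\max\{1,L^2\|w(0)\|\}$, define
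$$y(0)=\|V(x(0))\|+y_*,\qquad y(t+1)=(\mu(t)+\epsilon)y(t)+y_*.$$
Then $y(t)\ge y_*$, and $y(k)\le\rho^{-d}y(t)$ for $t-d\le k\le t$. We show that, if $y_*$ is large enough,
$$\|V(x(t))\|\le y(t),\qquad\|u(t)\|\le3L^2y(t)\qquad\text{for all }t.$$
The first bound holds at $t=0$. Assume it up to time $t$, and assume the second up to time $t-1$.

If $J(t)=\infty$, then $u(t)=0$ and $V(x(t+1))\le\alpha V(x(t))+L^2|w(t)|$. Both bounds advance by one step.

If $J(t)<\infty$, the hypothesis gives $\|X\|\le Cy(t)$, with $C$ independent of $y_*$. For large $y_*$, (17) implies
$$\|e_t\|+\|e_{t+1}\|\le Cy(t)^\vartheta\le\epsilon y(t)/L.$$
Thus $\|u(t)\|\le L+L^2y(t)+\epsilon y(t)\le3L^2y(t)$. Since $u(t)=\kappa(z_t)$, we also have
$$V(x(t+1))\le\rho V(z_t)+Le_{t+1}\le\rho V(x(t))+L(e_t+e_{t+1}).$$
This gives $\|V(x(t+1))\|\le y(t+1)$ and completes the induction.

*Step 4: averaging over resource paths.* As $p\le q$, we have $\mathsf E|x(t)|^p\le L^p\,\mathsf E\,y(t)^p$. Moreover,
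$$y(t)\le y(0)\sum_{s=0}^t\prod_{k=s}^{t-1}(\mu(k)+\epsilon),$$
and $y(0)$ is deterministic. Apply Lemma 1(b), together with subadditivity of $z\mapsto z^p$ if $p\le1$, or Minkowski's inequality if $p>1$. This bounds $\mathsf E\,y(t)^p$ uniformly in $t$. ∎

### B. Proof of Theorem 2

In case (a), let $k$ be the smallest integer with $k\theta>1$. In case (b), let $k=d$. In both cases, $1\le k\le d$ and $(k-1)\theta\le1\le k\theta$.

Call the slots $s,\dots,s+k$ an *amplifying block* if
$$J(s+k)=k,\qquad w(s)\ge1,\qquad w(s+1),\dots,w(s+k)\ge0.$$
The ages in such a block are $0,1,\dots,k$, so distinct blocks are disjoint. The defining event has positive probability and depends only on $Y$ and $w$ within the block. By the ergodic theorem, these blocks occur a.s. with a constant frequency $\varphi>0$, from every initial state of $Y$. This frequency does not depend on $K$.

*Step 1: the effect of one block.* Let $R=|x(s)|\ge\rho^{-k}$. For $i\ge1$, the predictions are $z_i=\rho^iR$. For $1\le i\le k$, we have $u(s+i)=z_i\ge1$. Put $e_i=x(s+i)-z_i$, so that $e_1=w(s)\ge1$. If $e_i>0$ and $i\le k$, then (7) gives
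$$e_{i+1}\ge Ke_iz_i(1+2z_i+e_i)^{\theta-1}\ge\frac K4\,z_i^\theta\min\{e_i,z_i\}.$$
For the second inequality, the middle expression is increasing in $e_i$. We may therefore replace $e_i$ by $\min\{e_i,z_i\}$, after which the bracket lies between $z_i$ and $4z_i$.

Since $(i-1)\theta\le1$, we have $z_i\ge\rho^kR^{(i-1)\theta}$. Induction gives $e_i\ge cR^{(i-1)\theta}$ for $i\le k$, and then
$$|x(s+k+1)|\ge e_{k+1}\ge cKR^{k\theta},\tag{18}$$
where $c$ does not depend on $K\ge1$ or on $R$.

*Step 2: escape.* Fix a rate $G>0$, and choose $Q\ge1$ with
$$(\varphi/2)\log Q\ge G+\log(2/\rho).$$
By (18), there is an $R_0$ such that each amplifying block that starts with $|x|\ge R_0$ multiplies $|x|$ by at least $Q$. In case (a), this holds with $K=1$ for any $G$. In case (b), we take $G=1$ and $K\ge\max\{1,Q/c\}$. In addition, any slot with $|w(t)|\le\rho|x(t)|/2$ multiplies $|x|$ by at least $\rho/2$.

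Let $\mathcal F_t$ be generated by $x(0)$ and by $Y(j),w(j)$ for $j<t$. Let $E(t_0)$ be the event that, for all $n\ge0$:

- $|w(t_0+n)|\le D+n$;
- the slots $t_0,\dots,t_0+n-1$ contain at least $\varphi n/2-D$ complete amplifying blocks.

Since $Y$ has finitely many states, one large $D$ gives $\mathsf{Prob}[E(t_0)\mid\mathcal F_{t_0}]\ge1/2$ for every $t_0$. On $E(t_0)\cap\{|x(t_0)|\ge R_1\}$, we claim that
$$\log|x(t_0+n)|\ge\log R_1-D\log Q+Gn\qquad\text{for all }n\ge0.\tag{19}$$
Take $R_1$ so large that (19) implies $|x(t_0+n)|\ge\max\{R_0,\,2(D+n)/\rho\}$.

The claim holds for $n=0$. If it holds up to $n$, split the first $n+1$ slots into complete amplifying blocks and remaining slots. Each block contributes at least $\log Q$, and each remaining slot contributes at least $-\log(2/\rho)$. The choice of $Q$ then gives (19) for $n+1$.

Finally, $x(t_0)\ge w(t_0-1)$. For every $t_0\ge1$, it follows that
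$$\mathsf{Prob}\Big[\liminf_tt^{-1}\log|x(t)|\ge G\ \Big|\ \mathcal F_{t_0-1}\Big]\ge\tfrac12\mathsf{Prob}[w(0)\ge R_1]>0.$$
By Lévy's zero-one law, this event has probability one. This proves (b). Letting $G$ run through the positive integers proves (a). ∎
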